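\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\TV}{\operatorname{TV}}

\title{Well-Posed Flow Matching Reveals Its Training Data:\\ Matching Bounds for Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples of a generative model are often shared in place of confidential training data.
Exact flow matching is unsuited to this, because it outputs the training points.
Ruthotto and Treister showed that a penalty on the derivatives of order $k>D/2$ of the velocity makes the $D$-dimensional problem well posed, and their flows produce no copies.
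We determine how much protection this gives.
We prove that the generated log-density is, up to a smoother remainder, a polyharmonic spline whose knots are the $N$ training points.
For a Gaussian latent, a smooth compactly supported target and every terminal weight $\bar\lambda$ between $(\log N/N)^{2k/D}$ and one, this leads to the threshold $M_*=\bar\lambda^2N^{1+4k/D}$ for the number $M$ of generated samples.
If $M/M_*\to\infty$, a linear filter confines all but a vanishing fraction of the training points to a set of vanishing volume.
If $M/M_*\to0$, no test distinguishes training points from fresh data.
A user who chooses the latent inputs locates any fixed fraction below one of the points with $O(N)$ queries, whatever the order and the weight.
In contrast, stopping the flow at time $1-N^{-\beta}$ with $\beta<1/D$ defeats every attack on polynomially many random samples.
\end{abstract}

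\section{Introduction}

A model trained on confidential records $x_1,\dots,x_N\in\R^D$ should reproduce their distribution $\pi$ without disclosing the records.
Flow matching~\cite{Lipman} builds a generator by fitting a velocity field whose flow carries Gaussian latent samples to the data.
The exact minimizer of its empirical loss discloses everything, since it generates the empirical measure $\pi_N$~\cite{Gao}.
Diffusion models behave in the same way~\cite{Baptista}, and trained image generators emit some of their training images~\cite{Carlini}.

Ruthotto and Treister~\cite{RT}, who name this loss of privacy among their motivations, add the squared $H^k$ seminorm of the velocity to the loss.
For $2k>D$ and weights bounded below, they prove that the velocity is bounded in $H^k$ and stable in the data, uniformly in time.
In their experiments, the flow competes with kernel density estimates and does not memorize.
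Their theory concerns the velocity and leaves the analysis of the generated law open.

We ask how far the absence of copies can be strengthened to a guarantee that the output hides the training points.
There are reasons to hope for one.
With a Gaussian latent, the velocity is smooth at every time $t<1$.
For $k=2$ without a mass term, its limit as $t\to1$ does not even depend on the data~\cite[Sec.~3.2]{RT}.
We show that the integration in time nevertheless leaves the same singularity in the log-density at every training point, and we determine how many samples are needed to see it.

Disclosure is commonly measured by membership inference~\cite{Shokri,Yeom}.
Attacks that see only generated samples have been studied experimentally~\cite{Hilprecht,Chen}, and their success has been bounded through generalization errors~\cite{Lin}.
Other work examines the effect of the number of released records~\cite{Release} or counts the population samples that an attacker needs~\cite{Haghifam}.
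For flow matching, membership signals have been found by evaluating the trained velocity~\cite{Rao,Sesmat}.
The closest reconstruction result is that of Barzilai et al.~\cite{Barzilai}, who recover the training data of kernel methods, including kernel density estimates, from function values.
They use that the queried function is a finite kernel expansion, which the density generated by a nonlinear flow is not.
We know of no earlier matching bounds on the number of samples needed to attack a regularized flow.

Several ideas in our analysis have precedents.
Silverman's penalized likelihood estimator~\cite{Silverman} satisfies an equation similar to the one that we derive for the flow.
Our derivation transports a corrected log-density and controls a commutator, as in the theory of compressible viscous fluids~\cite{Lions}.
The impossibility proof combines the covering bound of Yang and Barron~\cite{YB} with the information of individual samples~\cite{Bu}.
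The contrast between full and stopped flows parallels that between ordinary smooth and supersmooth deconvolution~\cite{Fan}.

Let $p$ be the generated density and $\bar\lambda$ the terminal weight of the regularizer. We prove that
\begin{itemize}
\item $\bar\lambda(-\Delta)^k\log p$ equals $\pi_N$ plus a function that is locally bounded in $L^q$ for some $q>1$, uniformly in $N$ and $\bar\lambda$ (Theorem~\ref{thm:structure});
\item the number of random samples that is necessary and sufficient for membership inference is of order $\bar\lambda^2N^{1+4k/D}$, with no logarithmic gap, and above this threshold one linear filter locates most training points (Theorems~\ref{thm:attack} and~\ref{thm:threshold});
\item with chosen latent inputs, $O(N)$ queries suffice, which is the order of the number of draws after which the memorizing flow has shown most of its training set (Theorem~\ref{thm:query});
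\item stopping the flow slightly early gives superpolynomial protection against random samples, which no order $k$ provides at these weights (Corollary~\ref{cor:stop}).
\end{itemize}

Section~\ref{sec:setting} defines the model and the attacks.
Section~\ref{sec:density} analyzes the generated density, Section~\ref{sec:extraction} proves the bounds for extraction, and Section~\ref{sec:summary} lists what remains open.

\section{Flow Matching and Membership Inference}\label{sec:setting}

\subsection{The Regularized Flow}

Let $K$ be the standard Gaussian density on $\R^D$, let $K_\sigma(x)=\sigma^{-D}K(x/\sigma)$, and write $\sigma=1-t$.
For independent $z\sim K$ and $y\sim\pi_N$, the interpolant $(1-t)z+ty$ has the density and flux
\[
\rho_N(x,t)=\int K_\sigma(x-ty)\,d\pi_N(y),\qquad
J_N(x,t)=\int\frac{y-x}{\sigma}K_\sigma(x-ty)\,d\pi_N(y).
\]
They satisfy $\partial_t\rho_N+\nabla\cdot J_N=0$, and $v_N=J_N/\rho_N$ is the memorizing velocity.
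We write $\rho$ and $J$ for the same expressions with $\pi$ in place of $\pi_N$.

The regularized velocity $v(\cdot,t)$ of~\cite{RT} minimizes
\begin{equation}\label{eq:objective}
F_t(w)=\frac12\|w-v_N\|_{L^2(\rho_N)}^2+\frac{\lambda(t)}2\int_\Omega|\nabla^kw|^2+\frac\mu2\int_\Omega|w|^2
\end{equation}
over $H^k(\Omega)^D$.
To have compact supports, Ruthotto and Treister take $\Omega$ to be a box and condition the latent on it.
We work with $\Omega=\R^D$ and the untruncated latent, and we return to boxes in Section~\ref{sec:box}.
With $P=(-\Delta)^k$, the minimizer is the unique solution in $H^k$ of
\begin{equation}\label{eq:EL}
(\rho_N+\mu+\lambda(t)P)\,v=J_N.
\end{equation}

We denote by $B_b(x)$ the ball of radius $b$ around $x$, and we set $B_b=B_b(0)$ and $\sigma_N=(\log N/N)^{1/D}$.
Unless stated otherwise, we assume the following.
\begin{enumerate}
\item[(A1)] The integer $k$ satisfies $2k>D$, and the weight $\mu>0$ of the mass term is fixed.
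\item[(A2)] The $N\ge2$ training points are independent, with a density $\pi\in C_c^\infty(B_a)$.
\item[(A3)] The weight $\lambda\colon[0,1]\to(0,\bar\lambda]$ is deterministic and continuous, and it equals $\bar\lambda=h^{2k}$ on $[1-h,1]$, where $\sigma_N\le h\le1$.
\end{enumerate}
Assumption (A3) includes constant weights, which may depend on $N$.
The smoothing length $h$ ranges from slightly above the spacing of the data to order one.
Constants $c,C>0$ depend on $k,D,\mu,\pi,a$ and on the smoothness index $m$ where it occurs.
They do not depend on $N$, $\lambda$ or the number of generated samples.
We set $B_*=B_{a+2\sqrt D}$.

By elliptic regularity, $t\mapsto v(\cdot,t)$ is continuous from $[0,1)$ into every $H^m$.
The flow of $v$, started from $K$, therefore has densities $p_t$ given by Liouville's formula
\begin{equation}\label{eq:liouville}
\log p_t(x)=\log K(X_0)-\int_0^t(\nabla\cdot v)(X_s,s)\,ds,\qquad \dot X_s=v(X_s,s),\quad X_t=x.
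\end{equation}
Section~\ref{sec:late} extends the flow and this formula to $t=1$.
We write $p=p_1$ for the generated density and $T\colon X_0\mapsto X_1$ for the generator.

\subsection{Attacks}

Given the training set, let $Y_1,\dots,Y_M$ be independent samples from $p$.
An attack is a jointly measurable rule that computes a set $E\subset\R^D$ from these samples and declares its points to be training points.
The optimal advantage is
\[
\Adv(M)=\sup_{\text{attacks}}\ \E\big[\pi_N(E)-\pi(E)\big].
\]
This is the rate at which training points are accepted minus the rate at which fresh points are accepted.
The attack may know $\pi$ and all parameters, and its running time is not restricted.
An advantage near zero means that the samples hide membership.
For comparison, $M$ samples of the memorizing flow contain an expected fraction $1-(1-1/N)^M$ of the training set.

\section{The Generated Density}\label{sec:density}

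Up to time $1-h$, we control the flow by concentration.
On the remaining interval, we use an exact cancellation between the continuity equation and~\eqref{eq:EL}.

\subsection{Early Times}

For $k\ge2$, equation~\eqref{eq:EL} has no maximum principle.
An energy estimate with exponential weights, in the manner of Agmon, takes its place.

\begin{lemma}[Local bound]\label{lem:local}
Let $b>0$, let $\varrho\ge0$ be bounded, let $f\in L^2$, and let $w\in H^k$ solve $(\varrho+\mu+b^{2k}P)w=f$. Then
\[
\|w\|_\infty\le C\sup_x\, b^{-D}\int_{B_b(x)}|f|,
\]
where $C$ depends only on $k$, $D$ and $\mu$. In particular, $\|w\|_\infty\le C\|f\|_\infty$.
\end{lemma}
\begin{proof}
By rescaling, we may take $b=1$.
Fix $x_0$, let $\zeta(x)=\exp(-\kappa\sqrt{1+|x-x_0|^2})$ with $0<\kappa\le1$, and let $g=\zeta w$.
We have $|\nabla^j\zeta^{\pm1}|\le C\kappa\zeta^{\pm1}$ for $1\le j\le k$.
Hence $\zeta\nabla^k(\zeta^{-1}g)$ and $\zeta^{-1}\nabla^k(\zeta g)$ both differ from $\nabla^kg$ by at most $C\kappa\|g\|_{H^k}$ in $L^2$.
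Testing the equation with $\zeta g$ and dropping the nonnegative term with $\varrho$ gives
\[
\|\nabla^kg\|_{L^2}^2+\mu\|g\|_{L^2}^2-C\kappa\|g\|_{H^k}^2\le\|g\|_\infty\int\zeta|f|.
\]
For a small fixed $\kappa$, the left side is at least $c\|g\|_{H^k}^2$, which controls $\|g\|_\infty^2$ because $2k>D$.
Thus $|w(x_0)|\le C\int\zeta|f|\le C\sup_x\int_{B_1(x)}|f|$.
\end{proof}

The population quantities $\rho$ and $J$ are smooth on $\R^D\times[0,1]$ and are Schwartz functions of $x$, uniformly in $t$.
For $t\le1/2$, this follows from their definition.
For $t\ge1/2$, substitute $y=(x-\sigma z)/t$, so that the derivatives fall on $\pi(y)$ and $y\pi(y)$.
The empirical quantities stay close to them as long as $\sigma\ge\sigma_N$.
We set $\varepsilon(\sigma)=(\sigma_N/\sigma)^{D/2}$.

\begin{lemma}[Concentration]\label{lem:conc}
For each integer $m\ge1$, there is an event $\G_m$ of probability at least $1-1/N$ on which
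\[
\|\nabla^j(\rho_N-\rho)\|_\infty+\|\nabla^j(J_N-J)\|_\infty\le C\sigma^{-j}\varepsilon(\sigma),\qquad 0\le j\le m+1,\quad \sigma_N\le\sigma\le1.
\]
On this event, $\pi_N(B_b(x))\le Cb^D$ for all $x$ and all $b\ge\sigma_N$.
\end{lemma}
\begin{proof}
Each component of $\sigma^{D+j}\nabla^j\rho_N(x,t)$ and of $\sigma^{D+j}\nabla^jJ_N(x,t)$ is an average of independent variables bounded by $C\exp(-|x-tx_i|^2/(4\sigma^2))$.
Their second moments are at most $C\sigma^D$: for $t\ge1/2$ because $\pi$ is bounded, and otherwise because $\sigma\ge1/2$.
Since $N\sigma^D\varepsilon(\sigma)^2=\log N$ and $\varepsilon(\sigma)\le1$, Bernstein's inequality bounds the probability of a deviation above $A\sigma^D\varepsilon(\sigma)$ by $2N^{-cA}$ for $A\ge1$.

The averages and their means are $CN^C$-Lipschitz in $(x,t)$ and are at most $Ce^{-N^2/4}$ for $|x|\ge a+N$.
Since $\sigma^D\varepsilon(\sigma)\ge\log N/N$, a union bound over a net of polynomial size, with $A$ large, proves the first claim.

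For $\sigma_N\le b\le1$, take $t=1-b$. Then $cb^{-D}\pi_N(B_b(x))\le\rho_N(tx,t)\le C$.
For $b>1$, the second claim is trivial.
\end{proof}

It follows that the density at time $t$ is smooth at the length scale $1-t$.
Let $u$ solve $(\rho+\mu+\lambda(t)P)u=J$.

\begin{lemma}[Smoothness before the end]\label{lem:early}
On $\G_m$, for $\sigma_N\le\sigma\le1$ and $0\le j\le m+1$,
\begin{equation}\label{eq:early}
\|\nabla^ju\|_\infty\le C,\qquad \|\nabla^j(v-u)\|_\infty\le C\sigma^{-j}\varepsilon(\sigma).
\end{equation}
Moreover, for $0\le j\le m$,
\[
|\log(p_t/K)(x)|\le C(1+|x|),\qquad \sigma^j|\nabla^j\log p_t(x)|\le C(1+|x|)^2.
\]
\end{lemma}
\begin{proof}
Differentiating the equation for $u$ gives
\[
(\rho+\mu+\lambda P)\,\partial^\alpha u=\partial^\alpha J-\sum_{0<\beta\le\alpha}\binom\alpha\beta\partial^\beta\rho\;\partial^{\alpha-\beta}u.
\]
Lemma~\ref{lem:local} and induction on $|\alpha|$ prove the first bound.
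The difference satisfies
\[
(\rho_N+\mu+\lambda P)(v-u)=(J_N-J)-(\rho_N-\rho)u.
\]
The derivatives of order $j$ of the right side are at most $C\sigma^{-j}\varepsilon(\sigma)$, and those of $\rho_N$ are at most $C\sigma^{-j}$.
The same induction proves the second bound.

Since $\int_\sigma^1\varepsilon(b)\,db/b\le2/D$, we obtain $\|v\|_\infty\le C$ and
\begin{equation}\label{eq:integrals}
\sigma^{j-1}\int_0^t\|\nabla^jv(\cdot,s)\|_\infty\,ds\le C,\qquad 1\le j\le m+1.
\end{equation}
Fix $t$ and measure lengths in units of $\sigma=1-t$.
Then~\eqref{eq:integrals} says that the derivatives of the velocity of orders $1$ to $m+1$ have bounded time integrals.
By the chain rule and Gr\"onwall's inequality, the trajectories in~\eqref{eq:liouville} satisfy $\sigma^{j-1}|\nabla_x^jX_s|\le C$ for $1\le j\le m$, and $|X_s-x|\le C$.
The integral in~\eqref{eq:liouville} thus has derivatives of order $j\le m$ bounded by $C\sigma^{-j}$.
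The claims follow because $\log K$ is quadratic.
\end{proof}

\subsection{Late Times}\label{sec:late}

Let $\Phi$ be the fundamental solution of $P$.
It is a multiple of $|x|^{2k-D}$ for odd $D$ and of $|x|^{2k-D}\log|x|$ for even $D$.
Fix $\chi\in C_c^\infty(B_1)$ with $\chi=1$ near zero, and let $\Gamma=\chi\Phi$.
Then $P\Gamma=\delta_0-\omega$ with $\omega\in C_c^\infty(B_1)$, and
\begin{equation}\label{eq:Gamma}
|\nabla^j\Gamma(x)|\le C_j|x|^{2k-D-j}\big(1+\big|\log|x|\big|\big).
\end{equation}
The logarithm is absent if $D$ is odd or $j>2k-D$. In particular, $\Gamma$ is Lipschitz.
We define
\[
\theta=\frac1{3D},\qquad D\Big(1-\frac1q\Big)=\theta,
\]
so that $1<q\le3/2$ and $W^{2k,q}\subset C^{1,\theta}$.

A Fourier multiplier has order $n$ if the derivatives of order $j$ of its symbol are $O((1+|\xi|)^{n-j})$ for every $j$.
The transform $\hat\Gamma=(1-\hat\omega)/|\xi|^{2k}$ is smooth, so convolution with $\Gamma$ has order $-2k$.
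By Mikhlin's theorem, it maps $L^q$ boundedly into $W^{2k,q}$.
We use three further standard facts on $\R^D$.
\begin{enumerate}
\item[(F1)] Since $2k-1>D/q$, we have $\|\partial^\alpha f\,\partial^\beta g\|_{L^q}\le C\|f\|_{W^{2k-1,q}}\|g\|_{W^{2k-1,q}}$ for $|\alpha|+|\beta|\le2k-1$~\cite[Ch.~4]{Adams}.
\item[(F2)] A multiplier $\Lambda$ of order at most one satisfies $\|\Lambda(fg)-f\Lambda g\|_{L^q}\le C\|f\|_{C^1}\|g\|_{L^q}$. This is the commutator estimate of Calder\'on and of Coifman and Meyer; see~\cite[Sec.~3.6]{Taylor}.
\item[(F3)] The solution by characteristics of $\partial_sg+w\cdot\nabla g=S$ satisfies, with all norms in $W^{2k,q}$,
\[
\|g(s)\|\le\Big(\|g(0)\|+\int_0^s\|S\|\Big)\exp\Big(C\int_0^s\|w\|\Big).
\]
For smooth data, this follows by differentiating the equation, applying (F1) to $\nabla w$ and $\nabla g$, and using Gr\"onwall's inequality. Mollification gives the general case.
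\end{enumerate}

The next lemma is the main step.
The log-density and the potential of the empirical path both become singular at the final time, but their difference stays bounded in $W^{2k,q}$.

\begin{lemma}[Transported remainder]\label{lem:remainder}
Let $A\ge1$ and $B=B_{A+5}$.
Let $\tilde\rho,\tilde J\in C([0,1);L^q(B))$ and $\tilde v\in C(B\times[0,1))$ satisfy, in the sense of distributions,
\[
\partial_s\tilde\rho+\nabla\cdot\tilde J=0,\qquad(\tilde\rho+\mu+P)\tilde v=\tilde J,
\]
with $|\tilde v|\le A$ and $\|\tilde\rho\|_{L^q(B)}+\|\tilde J\|_{L^q(B)}\le A(1-s)^{-\theta}$. Then
\begin{equation}\label{eq:vlate}
\|\tilde v(\cdot,s)\|_{W^{2k,q}(B_{A+4})}\le C(1-s)^{-\theta}.
\end{equation}
If the derivative of $f$ along the trajectories of $\tilde v$ is $-\nabla\cdot\tilde v$, then for every $s<1$,
\[
\|f(\cdot,s)-\Gamma*\tilde\rho(\cdot,s)\|_{W^{2k,q}(B_1)}\le C\big(1+\|f(\cdot,0)\|_{W^{2k,q}(B)}\big).
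\]
Here $C$ depends only on $k$, $D$, $\mu$ and $A$.
\end{lemma}
\begin{proof}
On $B_{A+4}$, convolving the equation for $\tilde v$ with $\Gamma$ gives
\begin{equation}\label{eq:rep}
\tilde v=\Gamma*(\tilde J-\tilde\rho\tilde v-\mu\tilde v)+\omega*\tilde v,
\end{equation}
which proves~\eqref{eq:vlate}.
Let $\psi=\Gamma*\tilde\rho$.
The continuity equation gives $\partial_s\psi=-\sum_d\partial_d\Gamma*\tilde J_d$, and $\psi$ is $C^1$ in space and time because $\nabla\Gamma$ is bounded.
The derivative of $g=f-\psi$ along a trajectory is $S=-\nabla\cdot\tilde v-\partial_s\psi-\tilde v\cdot\nabla\psi$.
When we insert~\eqref{eq:rep}, the two terms with $\tilde J$ cancel, and
\begin{equation}\label{eq:S}
S=\sum_{d=1}^D\Big[\partial_d\Gamma*(\tilde v_d\tilde\rho)-\tilde v_d\,(\partial_d\Gamma*\tilde\rho)\Big]+(\mu\Gamma-\omega)*\nabla\cdot\tilde v.
\end{equation}

To estimate $S$ on $B_{A+2}$, we may multiply $\tilde v$ and $\tilde\rho$ by a cutoff that equals one on $B_{A+3}$ and is supported in $B_{A+4}$.
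The last term of~\eqref{eq:S} then has $W^{2k,q}$ norm at most $C\|\nabla\tilde v\|_{L^q}$.
For $|\alpha|\le2k$, convolution with $\partial^\alpha\partial_d\Gamma$ is a multiplier $\Lambda$ of order at most one, and $\partial^\alpha$ of the bracket equals
\[
\Lambda(\tilde v_d\tilde\rho)-\tilde v_d\Lambda\tilde\rho-\sum_{0<\beta\le\alpha}\binom\alpha\beta\partial^\beta\tilde v_d\;\partial^{\alpha-\beta}\partial_d\psi.
\]
We apply (F2) to the commutator and (F1) to $\nabla\tilde v_d$ and $\partial_d\psi$.
The $L^q$ norm is at most $C\|\tilde v\|_{W^{2k,q}}\|\tilde\rho\|_{L^q}$. Hence
\[
\|S(\cdot,s)\|_{W^{2k,q}(B_{A+2})}\le C(1-s)^{-2\theta},
\]
which is integrable because $2\theta\le2/3$.

A trajectory that ends in $B_1$ stays in $B_{A+1}$.
Multiplying $\tilde v$, $S$ and $g(\cdot,0)$ by a cutoff that equals one on $B_{A+1}$ and is supported in $B_{A+2}$ therefore leaves the solution of the transport equation unchanged on $B_1$.
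Now (F3) gives the claim.
\end{proof}

Applied at the length scale $h$, the lemma shows that the generated log-density is a spline with knots at the training points, plus a smoother function.

\begin{theorem}[Spline structure]\label{thm:structure}
On $\G_{2k}$, the following hold.
\begin{enumerate}
\item[(a)] We have $\int_0^1\|v\|_{C^1}\,dt\le C$ and $\int_0^1\|v\|_{C^{1,\theta}}\,dt\le Ch^{-2}$.
The generator $T$ is a $C^1$ diffeomorphism, the quantities $|T(z)-z|$, $|\nabla T|$ and $|\nabla T^{-1}|$ are at most $C$, and $|\log(p/K)(x)|\le C(1+|x|)$.
\item[(b)] We have
\[
\log p(x)=\frac1{Nh^D}\sum_{i=1}^N\Gamma\Big(\frac{x-x_i}h\Big)+r(x),
\]
where $\|r(x_0+h\,\cdot)\|_{W^{2k,q}(B_1)}\le C(1+|x_0|)^2$ for every $x_0$.
\item[(c)] In the sense of distributions,
\[
\bar\lambda P\log p=\pi_N+R_0,\qquad\bar\lambda Pp=p\,\pi_N+R_1,\qquad\|R_0\|_{L^q(B_*)}+\|R_1\|_{L^q(B_*)}\le C.
\]
\end{enumerate}
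\end{theorem}
\begin{proof}
Fix $x_0$ and substitute $x=x_0+h\xi$ and $t=1-h(1-s)$.
Let $\tilde\rho,\tilde J,\tilde v$ and $f$ denote $\rho_N,J_N,v$ and $\log p_t$ in the variables $(\xi,s)$.
Space and time are scaled by the same factor and $\bar\lambda=h^{2k}$, so these functions satisfy the equations of Lemma~\ref{lem:remainder}.

To verify its bounds, let
\[
\nu_s=\frac1{Nh^D}\sum_{i=1}^N\delta_{(tx_i-x_0)/h}.
\]
This measure gives mass at most $C$ to every unit ball.
For $h\le1/2$, this follows from Lemma~\ref{lem:conc} and $t\ge1/2$, and for $h>1/2$ the total mass is at most $2^D$.
We have $\tilde\rho=K_{1-s}*\nu_s$ and $\tilde\rho+|\tilde J|\le CK_{2(1-s)}*\nu_s$.
By Minkowski's inequality and the Gaussian decay, $\tilde\rho+|\tilde J|$ has $L^1$ norm at most $C$ and $L^q$ norm at most $C(1-s)^{-\theta}$ on every unit ball.
Lemma~\ref{lem:local} then gives $|\tilde v|\le C$.
Lemma~\ref{lem:remainder} thus applies with a constant $A$ that does not depend on $x_0$.

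For (a), estimate~\eqref{eq:vlate} and the Sobolev embedding give
\begin{equation}\label{eq:gradlate}
h\|\nabla v\|_\infty+h^{1+\theta}[\nabla v]_{C^\theta}\le C(h/\sigma)^\theta,\qquad 0<\sigma\le h.
\end{equation}
Together with~\eqref{eq:early} and~\eqref{eq:integrals} for $\sigma\ge h$, this proves both integral bounds.
The flow and~\eqref{eq:liouville} therefore extend to $t=1$, with $p_t\to p$ pointwise.
The other claims in (a) follow from Gr\"onwall's inequality and~\eqref{eq:liouville}.

For (b), Lemma~\ref{lem:early} at $\sigma=h$ gives $\|f(\cdot,0)\|_{W^{2k,q}(B)}\le C(1+|x_0|)^2$.
Lemma~\ref{lem:remainder} gives a bound of the same form for $f-\Gamma*\tilde\rho$ on $B_1$, for all $s<1$.
As $s\to1$, this function converges pointwise to $\log p(x_0+h\,\cdot)-\Gamma*\nu_1$, since $\Gamma$ is continuous.
The bound passes to the limit by weak compactness.

For (c), let $x_0\in B_*$, and now write $f=\log p(x_0+h\,\cdot)=\Gamma*\nu_1+g$.
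By (b), $Pf-\nu_1=Pg-\omega*\nu_1$ is bounded in $L^q(B_1)$.
We claim that
\begin{equation}\label{eq:lower}
\|\nabla^jf\|_{L^{2kq/j}(B_1)}\le C,\qquad1\le j\le2k-1.
\end{equation}
For $g$, this is the Sobolev embedding.
For $\Gamma*\nu_1$, it suffices that $\nabla^j\Gamma\in L^{2kq/j}$.
By~\eqref{eq:Gamma}, this holds if $(2k-D)(2k-j)>\theta j$, which is true because $2k-D\ge2k/(D+1)>2k\theta$.

By the chain rule, $Pe^f=e^f(Pf+H)$, where $H$ is a linear combination of products of derivatives of $f$ whose orders lie between $1$ and $2k-1$ and sum to $2k$.
This identity extends to our $f$ by mollification: locally, the mollified functions converge uniformly, their derivatives converge in the spaces of~\eqref{eq:lower}, and their images under $P$ converge weakly as measures.
H\"older's inequality bounds $H$ in $L^q(B_1)$, and $e^f\le C$ by (a).
Hence $Pe^f-e^f\nu_1$ is bounded in $L^q(B_1)$.

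In the original variables, we have shown both identities, with $\int_{B_h(x_0)}(|R_0|^q+|R_1|^q)\le Ch^D$.
We conclude by covering $B_*$ with $Ch^{-D}$ such balls.
\end{proof}

Outside $\G_{2k}$, the argument for~\eqref{eq:gradlate} still applies with constants that depend on $N$, so $p$ is always defined.
Part (a) shows that the flow produces no copies, since $p$ is bounded.
Part (c) shows that $p$ determines the training set all the same, since $\pi_N$ is the singular part of $\bar\lambda P\log p$.

This structure is compatible with accurate generation, up to the bias caused by the mass term.

\begin{proposition}[Accuracy]\label{prop:accuracy}
Let $p^\mu$ be the density generated by $u^0=J/(\rho+\mu)$.
If $h\to0$ and $h/\sigma_N\to\infty$ as $N\to\infty$, then the total variation distance $\TV(p,p^\mu)$ tends to zero in probability.
The same holds with $p_t$ in place of $p$ for any sequence $t\to1$.
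Moreover, $\TV(p^\mu,\pi)\to0$ as $\mu\to0$.
\end{proposition}
\begin{proof}
Since $(\rho+\mu+\lambda P)(u-u^0)=-\lambda Pu^0$, the induction in Lemma~\ref{lem:early} gives $\|u-u^0\|_{C^1}\le C\bar\lambda$.
Let $\kappa=(\sigma_N/h)^{1/2}$.
On $\G_{2k}$, we use~\eqref{eq:early} for $\sigma\ge\kappa h$ and~\eqref{eq:gradlate} for $\sigma<\kappa h$ to obtain
\[
\int_0^1\|v-u^0\|_{C^1}\,dt\le C\big(\bar\lambda+\kappa^{D/2}+\kappa^{1-\theta}\big)\to0.
\]
Gr\"onwall's inequality and~\eqref{eq:liouville} give pointwise convergence of the densities, and Scheff\'e's lemma gives the first two claims.

Let $\pi(x)>0$.
The field $J/\rho$ is smooth where $\rho>0$ and grows at most linearly for $t<1$.
Its trajectory through $(x,1)$ therefore exists on $[0,1]$, and Liouville's formula along it gives $\pi(x)$.
Near this trajectory, $u^0\to J/\rho$ in $C^1$ as $\mu\to0$.
Hence $p^\mu(x)\to\pi(x)$, and $\int(\pi-p^\mu)_+\to0$ by dominated convergence.
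\end{proof}

\section{Extraction of the Training Data}\label{sec:extraction}

The threshold for random samples is
\[
M_*=\bar\lambda^2N^{1+4k/D}=N\,(Nh^D)^{4k/D}.
\]
Here $Nh^D$ is the order of the number of training points within one smoothing length.

\subsection{A Linear Filter}

Fix $\varphi\in C_c^\infty((-1,1)^D)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]^D$.
For $0<\eta\le1$, partition $\R^D$ into a grid of cubes of side $\delta=(\eta/N)^{1/D}$.
For each cube $Q$ that meets $B_a$, with center $c_Q$, let $\varphi_Q(x)=\varphi((x-c_Q)/\delta)$ and compute the score
\[
Z_Q=\frac1M\sum_{l=1}^M(P\varphi_Q)(Y_l).
\]
The attack returns the union $E$ of the $(2^D+1)N$ cubes with the largest scores, or of all cubes if there are fewer.
Each sample contributes to at most $2^D$ scores.
The attack needs no candidate records, and for given $\eta$ it does not use $\pi$, $\lambda$ or $\mu$.
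For small $\eta$, its cubes are much smaller than the spacing of the data.

\begin{theorem}[Extraction from samples]\label{thm:attack}
The set $E$ has volume at most $(2^D+1)\eta$, and
\[
\E\big[1-\pi_N(E)\big]\le C\Big(\eta^{q-1}+\eta^{-4k/D}\frac{M_*}M\Big)+\frac1N.
\]
\end{theorem}
\begin{proof}
Fix a training set in $\G_{2k}$.
By Theorem~\ref{thm:structure}, $p\ge c_0$ on $B_a$ for a constant $c_0>0$, and
\[
\bar\lambda Z_Q=\frac1N\sum_{i=1}^Np(x_i)\varphi_Q(x_i)+\int\varphi_QR_1+\bar\lambda\big(Z_Q-\E Z_Q\big),
\]
where the expectation is conditional on the training set.
Call $Q$ bad if one of the last two terms has absolute value at least $c_0/(4N)$, and let $n_1$ be the number of bad cubes.

H\"older's inequality and the bounded overlap of the supports give
\[
\sum_Q\Big|\int\varphi_QR_1\Big|^q\le C\delta^{D(q-1)},\qquad
\sum_Q\operatorname{Var}Z_Q\le\frac1M\int\sum_Q(P\varphi_Q)^2\,p\le\frac{C\delta^{-4k}}M.
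\]
By the inequalities of Markov and Chebyshev,
\[
\E\,n_1\le CN^q\delta^{D(q-1)}+\frac{CN^2\bar\lambda^2\delta^{-4k}}M=CN\Big(\eta^{q-1}+\eta^{-4k/D}\frac{M_*}M\Big).
\]

A cube that contains a training point and is not bad has $\bar\lambda Z_Q>c_0/(2N)$.
Conversely, a cube with this property is bad or satisfies $\varphi_Q(x_i)>0$ for some $i$, so there are at most $2^DN+n_1$ of them.
If $n_1\le N$, they are all selected.
The attack then misses at most $n_1+n_2$ training points, where $n_2$ counts the points that share their cube with another one.
If $n_1>N$, this bound is trivial.
Finally, averaged over the training set, $\E\,n_2\le N^2\|\pi\|_\infty\delta^D\le CN\eta^{q-1}$, and $\G_{2k}$ fails with probability at most $1/N$.
\end{proof}

\subsection{The Matching Lower Bound}

The same structure limits the information in the samples.
We use the Besov space $B^m_{1,\infty}(B_1)$, which contains $W^{m,q}(B_1)$.
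For $m>D/2$ and every $\tau>0$, its unit ball can be covered by at most
\begin{equation}\label{eq:entropy}
\exp(C\tau^{-D/m})
\end{equation}
balls of radius $\tau$ in $L^2(B_1)$.
This form of the theorem of Birman and Solomjak is proved in~\cite[Sec.~3.3]{ET}.

\begin{lemma}[Smooth densities hide membership]\label{lem:info}
Let $m>D/2$, $0<b\le1$ and $A\ge1$, and let $\hat p$ be a positive density computed from the training set.
Suppose that, with probability at least $1-1/N$, for all $x$,
\[
\hat p(x)\le K(x)e^{A(1+|x|)},\qquad\|\log\hat p(x+b\,\cdot)\|_{B^m_{1,\infty}(B_1)}\le A(1+|x|)^2.
\]
Then every attack on $M$ samples from $\hat p$ has advantage at most
\[
C\Big(\frac M{N(Nb^D)^{2m/D}}\Big)^{D/(4m+2D)}+\frac2N,
\]
where $C$ depends only on $m$, $D$ and $A$.
\end{lemma}
\begin{proof}
Replace $\hat p$ by $K$ when the bounds fail.
This changes the advantage by at most $2/N$, and after increasing $A$ the bounds always hold.

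Tile $\R^D$ by cubes $U_n$ of diameter $b$ with centers $c_n$, and let $\tau>0$.
For each $n$, apply~\eqref{eq:entropy}, with radius $\tau e^{|c_n|}$, to the functions $\log\hat p(c_n+b\,\cdot)/(A(1+|c_n|)^2)$.
Assign each function to one covering ball, and put two densities in the same class if their balls agree for every $n$.
The number $\mathcal N$ of classes satisfies
\[
\log\mathcal N\le C\tau^{-D/m}\sum_ne^{-D|c_n|/m}\le Cb^{-D}\tau^{-D/m}.
\]
Let $\hat p$ and $\hat p'$ belong to one class and let $g=\log(\hat p/\hat p')$.
Then $\int_{U_n}g^2\le Cb^D\tau^2e^{2|c_n|}(1+|c_n|)^4$.
With the Gaussian bound on the densities, their Kullback--Leibler divergence satisfies
\[
\operatorname{KL}(\hat p\,\|\,\hat p')=\int\hat p\,(e^{-g}-1+g)\le\frac12\int\max(\hat p,\hat p')\,g^2\le C\tau^2.
\]

Choose one density from each class, and let $\Pi$ be the uniform mixture of their $M$-fold products.
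The mutual information $I$ between the training set and $Y=(Y_1,\dots,Y_M)$ satisfies
\[
I\le\E\operatorname{KL}(\hat p^{\otimes M}\|\,\Pi)\le\log\mathcal N+CM\tau^2.
\]
The choice $\tau^{2+D/m}=(Mb^D)^{-1}$ gives $I\le C(Mb^{-2m})^{D/(2m+D)}$.

The training points are independent, so $\sum_iI(x_i;Y)\le I$.
Pinsker's inequality, applied to the joint law of $(x_i,Y)$ and the product of its marginals, gives
\[
\mathbb P(x_i\in E)-\E\,\pi(E)\le\sqrt{I(x_i;Y)/2}.
\]
Averaging over $i$ bounds the advantage by $\sqrt{I/(2N)}$, which proves the claim.
\end{proof}

Up to a constant factor, no attack needs fewer samples than the linear filter.

\begin{theorem}[Threshold]\label{thm:threshold}
For all $M\ge1$,
\[
1-C\Big(\frac{M_*}M\Big)^c-\frac1N\ \le\ \Adv(M)\ \le\ C\Big(\frac M{M_*}\Big)^{D/(8k+2D)}+\frac2N.
\]
In particular, as $N\to\infty$, the advantage tends to one if $M/M_*\to\infty$ and to zero if $M/M_*\to0$.
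\end{theorem}
\begin{proof}
The first inequality is trivial for $M<M_*$.
Otherwise, take $\eta=(M_*/M)^{1/(q-1+4k/D)}$ in Theorem~\ref{thm:attack} and use $\pi(E)\le C\eta$.

For the second, recall that finite measures belong to $B^0_{1,\infty}$ and that a multiplier of order $-2k$ maps this space boundedly into $B^{2k}_{1,\infty}$~\cite[Ch.~2]{BCD}.
With $\nu_1$ as in the proof of Theorem~\ref{thm:structure}, this gives $\|\Gamma*\nu_1\|_{B^{2k}_{1,\infty}(B_1)}\le C\nu_1(B_2)\le C$.
By parts (a) and (b) of that theorem, Lemma~\ref{lem:info} applies with $m=2k$ and $b=h$.
\end{proof}

For $k=2$ and a fixed weight, the threshold is $N^9$, $N^5$ and $N^{11/3}$ in dimensions one, two and three.
For the smallest order with $2k>D$, it never exceeds $N^{3+4/D}$.
At the smallest weight allowed by (A3), it is $N(\log N)^{4k/D}$.

The singularities form only at the end of the flow, so stopping removes the polynomial threshold.

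\begin{corollary}[Stopped flows]\label{cor:stop}
Let $0<\beta<1/D$ and $t=1-N^{-\beta}$.
For every fixed $n$, the optimal advantage of an attack on at most $N^n$ samples from $p_t$ tends to zero as $N\to\infty$.
\end{corollary}
\begin{proof}
For large $N$, we have $N^{-\beta}\ge\sigma_N$.
By Lemma~\ref{lem:early}, Lemma~\ref{lem:info} applies to $p_t$ with $b=N^{-\beta}$ and every integer $m>D/2$.
Choose $m$ with $2m(1-\beta D)/D>n$.
\end{proof}

Under the conditions of Proposition~\ref{prop:accuracy}, the stopped and the full flow converge to the same law.

\subsection{Chosen Latent Inputs}

The protection in Theorem~\ref{thm:threshold} comes from sampling noise.
A user who controls the input of the deterministic generator avoids this noise, and so does a user who is given likelihoods.
The number of queries then no longer depends on the weight, and $O(\log N)$ bits of precision suffice.

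\begin{theorem}[Linearly many queries]\label{thm:query}
For every $0<\eta\le1$, there is a constant $C_\eta$, independent of $N$ and $\lambda$, and an attack with the following properties.
It evaluates $T$ at no more than $C_\eta N$ points fixed in advance and tolerates errors of size $N^{-C}/C_\eta$ in the values.
It returns a union $E$ of at most $(2^D+1)N$ cubes of volume $\eta/N$ with
\[
\E\big[1-\pi_N(E)\big]\le C\eta^{q-1}+\frac1N.
\]
The same holds with evaluations of $\log p$ in place of $T$.
\end{theorem}
\begin{proof}
We work on $\G_{2k}$ and write $f=\log p$.
Let $\ell=c\eta\delta$.
Since $\delta\le Ch$, we can choose $c\le1$ such that $\chi=1$ on the ball of radius $3\sqrt D\,\ell/h$.
Cover $B_*$ by grid cubes $U$ of side $\ell$, and let $e_U$ be the error of best uniform approximation of $f$ on $U$ by polynomials of degree at most $2k$.
We first show that
\begin{equation}\label{eq:approx}
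\sum_U\ell^De_U\le C\ell^{2k}/\bar\lambda.
\end{equation}

We treat the terms of Theorem~\ref{thm:structure}(b) separately.
Since $2k>D$, the Bramble--Hilbert lemma bounds the error for $r$ by $C\ell^{2k-D}\|\nabla^{2k}r\|_{L^1(U)}$, and these $L^1$ norms sum to at most $C/\bar\lambda$.
On the boundedly many cubes within distance $\ell$ of $x_i$, the $i$th kernel equals $(N\bar\lambda)^{-1}\ell^{2k-D}\Phi((x-x_i)/\ell)$ plus a polynomial of degree at most $2k-D$.
These cubes contribute at most $C\ell^{2k}/(N\bar\lambda)$.
On the other cubes, its derivatives of order $2k+1$ are at most $C(N\bar\lambda)^{-1}|x-x_i|^{-D-1}$.
By Taylor's theorem, they contribute at most
\[
\frac{C\ell^{2k+1}}{N\bar\lambda}\int_{|x|\ge\ell}|x|^{-D-1}\,dx\le\frac{C\ell^{2k}}{N\bar\lambda}.
\]
Summing over $i$ proves~\eqref{eq:approx}.

Suppose that $f$ is known up to an error $\ell^{2k}$ on a $\kappa\ell$-net of each $U$.
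For a small constant $\kappa$, Markov's inequality for polynomials shows that a polynomial of degree at most $2k$ is bounded on $U$ by twice its largest absolute value on the net.
Let $\tilde f$ be, on each $U$, a best uniform fit of this degree to the known values.
Then $|f-\tilde f|\le C(e_U+\ell^{2k})$ on $U$, so $\|f-\tilde f\|_{L^1(B_*)}\le C\ell^{2k}/\bar\lambda$.

We use the scores $Z_Q=\int\tilde f\,P\varphi_Q$.
By Theorem~\ref{thm:structure}(c),
\[
\bar\lambda Z_Q=\int\varphi_Q\,d\pi_N+\int\varphi_QR_0+d_Q,\qquad
\sum_Q|d_Q|\le C\bar\lambda\delta^{-2k}\|f-\tilde f\|_{L^1(B_*)}\le C\eta.
\]
At most $CN\eta$ cubes have $|d_Q|\ge1/(4N)$.
The counting argument of Theorem~\ref{thm:attack}, with $c_0=1$, gives the stated bound.
The nets need $C\ell^{-D}\le C_\eta N$ points, which proves the claim for evaluations of $\log p$.

To obtain these values from $T$, take a latent grid of spacing $c'\ell$ in a sufficiently large fixed ball.
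By Theorem~\ref{thm:structure}(a), its image contains the required nets if $c'$ is small.
At each grid point,
\[
f(T(z))=\log K(z)-\log\det\nabla T(z).
\]
Part (a) and Gr\"onwall's inequality also bound the $C^\theta$ seminorms of $\nabla T$ and $f$ on bounded sets by $Ch^{-2}\le CN^2$.
Suppose that we query $T$ at $z$ and at the $D$ points at distance $\tau\le1$ from it along the axes, with errors at most $\tau^2$.
Finite differences then give $\nabla T(z)$ up to an error $CN^2\tau^\theta$.
When this error is small, the displayed formula gives the value of $f$ at the reported image of $z$ with an error of the same order.
Choosing $\tau^\theta=c\,\ell^{2k}/N^2$ completes the proof.
\end{proof}

\subsection{Bounded Domains}\label{sec:box}

Both attacks are local.
They therefore apply to the formulation of~\cite{RT} itself, with any fixed positive weight, on a sufficiently large box.

\begin{corollary}[Truncated latent]
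Let (A1) and (A2) hold, let $\lambda>0$ be constant and independent of $N$, let $\Omega=[-L,L]^D$, and let the latent be the standard Gaussian conditioned on $\Omega$.
There is $L_0=L_0(k,D,\lambda,\mu,a)$ such that, for $L\ge L_0$, Theorems~\ref{thm:attack} and~\ref{thm:query} hold with $M_*=N^{1+4k/D}$ and with constants that also depend on $\lambda$.
This is independent of how the velocity is extended outside $\Omega$.
\end{corollary}
\begin{proof}
Let $L\ge\max(1,a)$.
In~\eqref{eq:objective}, we have $F_t(v)\le F_t(0)\le(a^2+D)/2$.
The Sobolev inequality on unit cubes in $\Omega$ gives $|v|\le V$, and Minkowski's inequality gives $\|\rho_N\|_{L^q}+\|J_N\|_{L^q}\le C\sigma^{-\theta}$.
Both bounds are uniform in $L$ and in the training set.

Thus $(\rho_N/\lambda,J_N/\lambda,v)$ satisfies the hypotheses of Lemma~\ref{lem:remainder}, with $s=t$ and with $\mu/\lambda$ in place of $\mu$, on every ball of radius $A+5$ inside $\Omega$.
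Here $A$ does not depend on $L$ or $N$, and the initial log-density is quadratic on such a ball.
Choose $L_0$ so that this holds for all centers within distance $2V+4\sqrt D$ of $B_*$.
The trajectories that end near $B_*$, and those queried in Theorem~\ref{thm:query}, then stay in the region covered by the lemma.
The proof of Theorem~\ref{thm:structure}, with $h=1$ and $\Gamma/\lambda$ in place of $\Gamma$, gives its conclusions there.
The two attacks use no other property of the flow.
\end{proof}

\section{Summary and Open Problems}\label{sec:summary}

A regularizer of order $k>D/2$ replaces the atom at each training point by a singularity of the form $\Phi(x-x_i)/(N\bar\lambda)$ in the log-density.
This raises the number of random samples needed to expose the training set from order $N$ to order $\bar\lambda^2N^{1+4k/D}$, and no further.
With chosen latent inputs, order $N$ still suffices.
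The well-posedness results of~\cite{RT} can thus be supplemented by a membership guarantee for a limited release of random samples, but not by one for unrestricted access to the generator.

Our results are asymptotic in $N$ for fixed $D$ and $\mu$, and the constants are not explicit.
They make no numerical prediction for the experiments in~\cite{RT}.
We leave three questions open.
\begin{enumerate}
\item \emph{Other weights.} We do not cover $\mu=0$, general hold-out schedules, or weights that grow as $t\to1$. Growing weights might interpolate between Theorem~\ref{thm:threshold} and Corollary~\ref{cor:stop}.
\item \emph{Impossibility on a box.} With a truncated latent, the boundary of the generated support also carries information about the data. We have not shown that this information is negligible.
\item \emph{Trained networks.} The cancellation in Lemma~\ref{lem:remainder} uses the exact optimality condition. It remains to determine how accurately a network must solve~\eqref{eq:objective} before the knots become detectable.
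\end{enumerate}

\end{document}
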